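# Typicality and Subextensive Entropy of Random Splitting Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Random composition trees are generated by recursively splitting $n$ units into $k$ chunks, uniformly at random. Sivan, Zhong, Can, Katkov and Tsodyks showed that their entropy grows linearly and that large trees are typical. We show that the first property essentially forces the second, with no assumption on the splitting probabilities. First, for every splitting rule with bounded branching, typicality with rate $h>0$ holds if and only if the entropy is $hn+o(n)$ and the largest leaf has size $o(n)$ in probability. Second, the subextensive entropy controls the fluctuations. With bounded branching and bounded leaves, an entropy of $hn+O(n^\alpha)$, $0<\alpha<1$, gives an information content of variance $O(n^{1+\alpha})$, and this exponent is optimal. We also obtain a concentration inequality, a central limit theorem under assumptions on the first two moments and the leaves, and a condition for linear entropy growth that needs no scaling limit. Third, for random composition trees we find the exact asymptotic probability of the atypical set, which is an explicit constant times $n^{1-k}$.

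## 1 Introduction: Random Splitting Trees

A text can be cut into coherent chunks, each chunk cut again, and so on. Zhong et al. [2, 3] model the resulting hierarchy by a *random composition tree*. A chunk of size $n$ is divided according to a uniformly chosen weak composition of $n$ into $k$ parts. A part is divided no further if its size is $0$, $1$ or $n$.

Sivan et al. [1] studied the information content $I(T_n)=-\log P(T_n)$ of this tree. They showed that its mean, the entropy $H(n)$, is asymptotic to $hn$, and that $I(T_n)/n\to h$ in probability. The second property is called *typicality*. They extended linear growth to splitting rules with a smooth scale-free shape function, but derived typicality only for uniform compositions.

Trees with a general splitting rule are known as Markov branching trees [5]. Kieffer, Yang and Szpankowski [4] studied when random binary trees have an entropy rate. Holmgren, Ischebeck and Janson [6] recently proved a law of large numbers for additive functionals of split trees, where one fixed random vector of proportions governs the splitting at all sizes. Fill and Kapur [7] obtained limit laws for the information content of $m$-ary search trees. Here the splitting probabilities at different sizes may be unrelated, and the tree may be as unbalanced as a path.

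We present three main results.

1. We give a necessary and sufficient condition for typicality, valid for every rule with bounded, or just sublinear, branching (Theorem 2). If such a rule splits the text down to single units, linear entropy growth and typicality are equivalent. Combined with a weaker condition for linear growth (Theorem 1), this gives typicality for the whole shape-function class of [1].
2. For bounded branching, we bound the fluctuations of the information content in terms of the subextensive entropy and the leaf sizes, with optimal exponents, and give a criterion for a normal limit (Theorems 3 and 4).
3. For random composition trees, we determine the probability of an atypical tree up to a factor $1+o(1)$ for every $k$, and the limit law for $k\le26$ (Theorem 5).

We reveal the tree one split at a time, a martingale approach applied to recursive algorithms by Schachinger [10], and we use the heavy–light decomposition of Sleator and Tarjan [11]. The main step, Lemma 3, telescopes the *square* of the subextensive entropy along heavy paths, in the manner of the classical energy inequalities for martingales. It removes the need to solve a recurrence for the variance.

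## 2 Entropy Recursion and the Information Martingale

Fix $k\ge2$. A *split* of $n\ge2$ is a finite ordered list of children, each with a size and a label, *leaf* or *active*. The sizes are non-negative integers with sum $n$, at most $k$ of them are zero, and active children have sizes in $[2,n-1]$. A *splitting rule* is any sequence $(q_n)_{n\ge2}$ of probability distributions on the splits of $n$. It is *$k$-ary* if its splits have at most $k$ children.

The tree $T_n$ starts from an active root of size $n$. Each active node $v$, of size $n_v$, independently draws a split from $q_{n_v}$. The original model of [1] and its 'unpositioned zeros' variant are $k$-ary rules. The 'resplitting' variant is covered in Appendix A.

Sums over $v$ run over active nodes. By induction there are fewer than $n$ of them. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $k$.

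Let $\iota_v$ be minus the logarithm of the probability of the split at $v$, so that $I(T_n)=\sum_v\iota_v$. Write $V(n)=\operatorname{Var}I(T_n)$ and set $H(0)=H(1)=0$. If $S(n)$ is the entropy of $q_n$ and $w_{n,m}$ is the expected number of active children of size $m$, then
$$H(n)=S(n)+\sum_{m=2}^{n-1}w_{n,m}H(m).\tag{1}$$

Let $L_v$ be the total size of the leaf children of $v$. Then $\sum_vL_v=n$, and we define
$$\Lambda_n=\max_vL_v,\qquad Q_n=\sum_vL_v^2,\qquad\text{so that}\quad\Lambda_n^2\le Q_n\le n\Lambda_n.\tag{2}$$
For a $k$-ary rule, $\Lambda_n$ is within a factor $k$ of the size of the largest leaf.

If $v$ has active children, the first one of maximal size is *heavy* and the other active ones are *light*. A *side node* is a light node or a leaf. Every active node has at least one side child. The next two lemmas are proved in Appendix A.

**Lemma 1.** *For every tree with root size $n$ and every $\rho\ge1$,*
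$$\sum_{u\text{ side}}\log^2(2+n_u)\le Cn,\tag{3}$$
$$\sum_v\ \sum_{u\text{ light child of }v}\min(\rho,n_u)\min(\rho,n_v)\le5\rho n.\tag{4}$$

A *toll* $t_v$ is a non-negative function of the size and split of $v$, bounded at each size. Let $\kappa_v=\sum\log(2+n_u)$, summed over the side children of $v$.

**Lemma 2.** *For every rule we can write $\iota_v=t_v+\zeta_v$, where $t_v$ is a toll with $t_v\le C\kappa_v$, and $\mathbb E[\zeta_v\mid n_v]=0$, $\mathbb E[e^{|\zeta_v|/4}\mid n_v]\le C$.*

We call this $t_v$ the *information toll*. Reveal the splits in depth-first order, padding with trivial steps to a total of $n$. The $\zeta_v$ are then martingale differences. By (3), there is a constant $K=K(k)\ge1$ such that $X=\sum_vt_v$ satisfies
$$0\le X\le Kn,\qquad\mathbb EX=H(n),\qquad\mathbb E\,(I(T_n)-X)^2\le Cn.\tag{5}$$

For any toll, let $X=\sum_vt_v$, let $F(m)$ be the mean of this sum on $T_m$, and set $F(0)=F(1)=0$. The variables
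$$D_v=t_v+\sum_{u\text{ active child of }v}F(n_u)-F(n_v)\tag{6}$$
are martingale differences with sum $X-F(n)$. Hence $\operatorname{Var}X=\mathbb E\sum_vD_v^2$.

## 3 Linear Growth Without a Shape Function

The general result on linear growth in [1, Appendix B] assumes $w_{n,m}=\frac1n\omega(m/n)+O(n^{-2})$, with $\omega$ smooth and $\int_0^1z\,\omega(z)\,dz=1$. We show that a lower bound on a single interval can replace this expansion. Let $\delta_n=1-\sum_mmw_{n,m}/n$, the expected fraction of the units that the root sends directly to leaves.

**Theorem 1.** *Consider a $k$-ary rule with $\delta_n\to0$. Suppose there are $0<a<b<1$ and $c_0>0$ such that, for all large $n$,*
$$w_{n,m}\ge c_0/n\qquad\text{whenever } an\le m\le bn.\tag{7}$$
*Then $H(n)/n$ converges, and $\Lambda_n/n\to0$ in probability.*

The assumption of [1] implies both (7) and $\delta_n=O(1/n)$. Under (7), the rescaled child sizes need not converge at all. The proof, in Appendix B, follows a random unit down the tree and shows that near-maximal values of $H(n)/n$ spread to all large sizes.

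## 4 When Large Trees Are Typical

Let $\Delta_n$ be the largest number of children of a node of $T_n$.

**Theorem 2.** *Consider any rule with $\Delta_n/n\to0$ in probability, for example any $k$-ary rule, and let $h\ge0$. Then $I(T_n)/n\to h$ in probability if and only if*
$$H(n)/n\to h\qquad\text{and}\qquad h\Lambda_n/n\to0\ \text{ in probability}.$$

If all leaves have size at most one, then $\Lambda_n\le\Delta_n$ and the second condition is automatic. Every rule covered by Theorem 1 is typical.

The proof rests on an inequality that holds for each individual tree. Take any toll, and numbers $A\ge1$ and $\mu\in[0,A]$ such that $F(m)\le Am$ for $m\le n$. Put
$$r(m)=F(m)-\mu m,\qquad\rho=1+\max_{m\le n}|r(m)|.$$
Then $|r(m)|\le A\min(\rho,m)$. Let $r_v=r(n_v)$. Let $r'_v$ be the value of $r$ at the size of the heavy child of $v$, or $0$ if there is none. Let $y_v$ be the sum of $r(n_u)$ over the light children of $v$. By size conservation, (6) becomes
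$$D_v+\mu L_v=(t_v+y_v)+(r'_v-r_v).\tag{8}$$

**Lemma 3.** *For every realization of $T_n$,*
$$\sum_v(D_v+\mu L_v)^2\le2\sum_v(t_v+y_v)^2+4\rho X+24A^2\rho n-4\sum_vr_vD_v.\tag{9}$$
*For a $k$-ary rule, moreover,*
$$\sum_v(t_v+y_v)^2\le2\sum_vt_v^2+10kA^2\rho n.\tag{10}$$

*Proof.* Distinct nodes have distinct heavy children, so $\sum_v(r'_v)^2\le\sum_vr_v^2$. Sum the identity $(r'-r)^2=(r')^2-r^2-2r(r'-r)$ over $v$ and use (8):
$$\sum_v(r'_v-r_v)^2\le-2\sum_vr_vD_v+2\sum_vr_v(t_v-\mu L_v+y_v).$$
We have $\sum|r_v|t_v\le\rho X$ and $\sum|r_v|\mu L_v\le A\rho n$. By (4), $\sum|r_v||y_v|\le5A^2\rho n$. Squaring (8) now gives (9).

For (10), use $y_v^2\le k\sum_ur(n_u)^2$, summed over the light children, and then (4) with $n_u\le n_v$. ∎

*Proof of Theorem 2.* Use the information toll. By (5), typicality is equivalent to $X/n\to h$ in probability. Since $X/n$ is bounded, this is equivalent to $H(n)/n\to h$ together with $\operatorname{Var}X=o(n^2)$. We may therefore assume $H(n)/n\to h$, and take $\mu=h$ and $A=K$. Then $\rho=o(n)$.

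The value $r_v$ is known before the split at $v$ is revealed, so the last sum in (9) has mean zero. The triangle inequality for the norm $(\mathbb E\sum_v(\cdot)^2)^{1/2}$ gives
$$\Big(\sqrt{\operatorname{Var}X}-h\sqrt{\mathbb EQ_n}\Big)^2\le2\,\mathbb E\sum_v(t_v+y_v)^2+C\rho n.\tag{11}$$

We claim that the right side is $o(n^2)$. Let $\ell_v$ be the total size of the light children of $v$, and let $d_v$ be the number of its side children. Fix $\varepsilon>0$. Since $\log(2+m)+|r(m)|=o(m)$, there is a constant $C_\varepsilon$, depending on the rule, with
$$|t_v+y_v|\le\varepsilon\ell_v+\varepsilon L_v+C_\varepsilon d_v.$$
If the heavy child has size $m$, the squared sizes of the active children sum to at most $m^2+m\ell_v\le n_v^2-\ell_v^2$. Telescoping gives $\sum\ell_v^2\le n^2$. Also $\sum L_v^2\le n^2$, and $\sum d_v^2\le C\Delta_nn$ by (3). Thus
$$\sum_v(t_v+y_v)^2\le6\varepsilon^2n^2+CC_\varepsilon^2\Delta_nn.$$
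Since $\Delta_n\le n+k$, we have $\mathbb E\Delta_n=o(n)$, and the claim follows.

So $\operatorname{Var}X=o(n^2)$ if and only if $h^2\mathbb EQ_n=o(n^2)$. By (2), this is equivalent to $h\Lambda_n/n\to0$ in probability. ∎

Neither the leaf condition nor the branching assumption can simply be omitted.

- Let a node of size $m$ become a leaf with probability $1/m$, and otherwise shed one unit on a randomly chosen side. The size at which this stops is uniform on $\{1,\dots,n\}$. Hence $H(n)/n\to\frac12\log2$, but $I(T_n)/n$ is asymptotically uniform on $[0,\log2]$.
- Let size $2$ split into $(1,1)$, and size $3$ into $(1,2)$ or $(2,1)$ by a fair coin. Let each larger node toss a fair coin, and split into as many active pairs or as many active triples as possible, with unit leaves for the remainder. Then $\Lambda_n\le2$ and $H(n)/n\to\frac16\log2$, but $I(T_n)/n$ is close to either $0$ or $\frac13\log2$.

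## 5 Subextensive Entropy Controls the Fluctuations

Throughout this section the rule is $k$-ary. Fix any $h\in[0,K]$, for instance the entropy rate if it exists, and put
$$\rho(n)=1+\max_{m\le n}|H(m)-hm|.$$

**Theorem 3.** *For every $k$-ary rule and every $n\ge2$,*
$$\Big|\sqrt{V(n)}-h\sqrt{\mathbb EQ_n}\Big|\le C\sqrt{n\rho(n)}.\tag{12}$$
*If $\Lambda_n\le B$ almost surely, then for all $s>0$,*
$$\mathbb P\big(|I(T_n)-H(n)|\ge s\big)\le2\exp\left(-\frac{c\,s^2}{(\rho(n)+B+\log n)(n+s)}\right).\tag{13}$$
*The constants depend only on $k$.*

*Proof.* The information toll satisfies $\sum t_v^2\le Cn$, by Lemma 2, the Cauchy–Schwarz inequality and (3). Lemma 3 therefore gives
$$\sum_v(D_v+hL_v)^2\le Cn\rho(n)-4\sum_vr_vD_v.\tag{14}$$
Take expectations as in (11), and use $|\sqrt{V(n)}-\sqrt{\operatorname{Var}X}|\le C\sqrt n$ from (5). This proves (12). Appendix C derives (13) from (14). ∎

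Suppose the leaves are bounded and $H(n)=hn+O(n^\alpha)$ with $0<\alpha<1$. Then $V(n)=O(n^{1+\alpha})$, and a fixed deviation of the information rate has probability $\exp(-\Omega(n^{1-\alpha}))$. Appendix D gives, for each $\alpha$, a binary rule attaining both exponents.

With bounded leaves and $\rho(n)=o(n/\log n)$, the bound (13) at $s=\varepsilon n$ is summable. So $I(T_n)/n\to h$ almost surely, however the trees are coupled. Appendix D shows that $O(n/\log n)$ is not enough.

Lemma 3 can also be applied to the squared martingale differences. This yields a central limit theorem, proved in Appendix C.

**Theorem 4.** *Consider a $k$-ary rule with $H(n)=hn+o(\sqrt n)$ and $V(n)/n\to\sigma^2<\infty$. Suppose that*
$$\mathbb E\sum_vL_v^2\,\mathbf 1\{L_v>\varepsilon\sqrt n\}=o(n)\qquad\text{for every }\varepsilon>0,\tag{15}$$
*as is the case for bounded leaves. Then $(I(T_n)-hn)/\sqrt n$ converges in distribution to $N(0,\sigma^2)$.*

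Deducing normality from two moments is a familiar idea. Neininger and Rüschendorf [8] do so when the relative child sizes have a non-degenerate limit. Brandenberger, Chin and Mossel [9, Proposition 1.3] do so for critical beta-splitting, where the limit is degenerate, assuming power savings in both moment expansions. Theorem 4 needs neither a limit for the splits nor power savings. It fails if $o(\sqrt n)$ is replaced by $O(\sqrt n)$ (Appendix D).

## 6 Atypical Composition Trees

We return to the original model of [1], with entropy rate $h>0$. Let $\theta_1=1,\theta_2,\dots,\theta_{k-1}$ be the roots of the polynomial $\psi$ below, and define $\gamma_j$ by
$$\psi(\theta)=\prod_{i=1}^{k-1}(\theta+i)-k!,\qquad\gamma_j=\frac{k!}{\psi'(\theta_j)}.\tag{16}$$
We use three known facts [7, 17]. The roots are simple. For $j\ge2$ they satisfy $\operatorname{Re}\theta_j<1$. If $k\le26$, they satisfy $\operatorname{Re}\theta_j<1/2$ for $j\ge2$.

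**Theorem 5.** *The following hold for random composition trees.*

*(a) For every $k\ge2$ and $0<x<1$,*
$$\mathbb P\left(\Big|\frac{I(T_n)}{n}-h\Big|>xh\right)\sim\frac{k!}{n^{k-1}}\sum_{j=1}^{k-1}\frac{\gamma_j\,x^{1-k-\theta_j}}{\theta_j+k-1}.\tag{17}$$
*The upward deviation alone has probability $O(e^{-n^{c}})$.*

*(b) For $3\le k\le26$, there is $\sigma^2>0$ with $V(n)\sim\sigma^2n$ and $(I(T_n)-hn)/\sqrt n\to N(0,\sigma^2)$ in distribution.*

*(c) For $k=2$, $V(n)\sim4h^2n\log n$, while $(I(T_n)-hn)/\sqrt{n\log n}\to N(0,2h^2)$ in distribution.*

The right side of (17) equals $2/(x^2n)$ for $k=2$, and $(12x^{-3}+18x^2)/(5n^2)$ for $k=3$. The variance argument of [1] can give no better than $O(1/n)$. The proof, in Appendix E, shows that an atypical tree almost always arises from a single large chunk that meets the stopping condition. By the Borel–Cantelli lemmas, independent trees satisfy $I(T_n)/n\to h$ almost surely if and only if $k\ge3$.

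In (c), only half of the variance survives in the limit law. Drmota, Fuchs and Lee [14] discovered this effect for maximal clades in random binary trees. Our proof in Appendix F uses the truncation idea of Janson [15].

## 7 Discussion

For stationary processes, linear entropy growth says little about typicality. A mixture of two i.i.d. sources with different entropies has $H(n)=hn+O(1)$, yet its information content has variance of order $n^2$. Recursive splitting with bounded branching and bounded leaves cannot behave this way. A chunk remembers its history only through its size, so any lasting difference between histories must appear in $H$ itself.

The relaxed Hilberg hypothesis [13] proposes a subextensive entropy of order $n^\alpha$ for natural language. By Theorem 3, any $k$-ary splitting model with bounded leaves that reproduces this law has information fluctuations of order at most $n^{(1+\alpha)/2}$.

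We have not determined the limit behavior of composition trees for $k\ge27$, where the analogy with search trees [7] suggests log-periodic fluctuations.

# Appendices

## A Light Nodes and the Information Toll

**Proof of Lemma 1.** Regard each node as a set of units. Fix a unit. Let $u_1,u_2,\dots$ be the light nodes containing it, from the top down, with sizes $m_i$ and parent sizes $p_i$. Then $2m_i\le p_i$ and $p_{i+1}\le m_i$, so the $m_i$ at least halve at each step. A sum $\sum_{u\text{ light}}f(u)$ equals the sum, over the $n$ units, of $\sum_if(u_i)/m_i$.

Since $\sum_im_i^{-1/2}\le3$, we get $\sum_{u\text{ light}}\sqrt{n_u}\le3n$. There are at most $kn$ empty leaves, and the other leaves have total size $n$. This proves (3).

For (4), we bound $\sum_i\min(1,\rho/m_i)\min(\rho,p_i)$. The terms with $m_i\ge\rho$ contribute at most $\rho\sum\rho/m_i\le2\rho$. The first term with $m_i<\rho$ contributes at most $\rho$. Each later term is at most $m_{i-1}$, so together they contribute at most $2\rho$. ∎

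**Proof of Lemma 2.** We compare $\iota_v$ with the length of a fixed code, as in the competitive optimality of Shannon codes [12, Chapter 5]. A split of a given size is determined by its list of $d\ge1$ side children and by the position, or absence, of the heavy child. Since $2\sum_{m\ge0}(2+m)^{-4}<1/6$,
$$\mathbb E[e^{\iota_v-4\kappa_v}\mid n_v]\le\sum_{\text{splits}}e^{-4\kappa}\le\sum_{d\ge1}(d+2)6^{-d}<1.$$
Hence $\eta_v=(\iota_v-4\kappa_v)^+$ satisfies $\mathbb E[e^{\eta_v}\mid n_v]\le2$. Set
$$\zeta_v=\eta_v-\mathbb E[\eta_v\mid n_v],\qquad t_v=\min(\iota_v,4\kappa_v)+\mathbb E[\eta_v\mid n_v].$$
The lemma follows because $\kappa_v\ge\log2$. ∎

**The resplitting variant.** Here a child with its parent's size splits again. Treat a run of $G$ such idle splits, together with the proper split that ends it, as one step. Write $S=\log\binom{n+k-1}{k-1}$ for its parent size $n$. Since $e^S\ge\binom{k+1}2$, the idle probability $ke^{-S}$ is at most $\min(2/3,e^{-S/3})$. Hence $\mathbb Ee^{GS/4}\le C$.

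The information in the step exceeds that of the proper split under its conditional law by at most $GS+\log3$. Also, $G$ is independent of that split. So $\mathbb E[e^{\eta_v/4}\mid n_v]\le C$, and Lemma 2 holds for these steps. The proofs of Theorems 1–4 then apply unchanged.

## B Proof of Linear Growth

In this appendix, constants may depend on the rule.

Follow a uniformly chosen unit down the tree. The sizes $Z_0,Z_1,\dots$ of the active nodes containing it form a Markov chain. From $n$ it moves to $m$ with probability $\pi_n(m)=mw_{n,m}/n$, and to a cemetery state $\dagger$ with probability $\delta_n$.

Let $h=\limsup H(n)/n$, and put $g(n)=h-H(n)/n$ and $g(\dagger)=h$. Then $g$ is bounded, $\liminf g(n)=0$, and (1) reads
$$g(n)=\mathbb E_ng(Z_1)-S(n)/n,\qquad S(n)=O(\log n).\tag{18}$$

By (7), the chain jumps from a large state $n$ to a state at most $bn$ with probability bounded below. So the expected number of visits to $[y,2y]$ is at most $C$ for all large $y$. Bounded branching gives $\pi_n([2,y])\le ky/n$.

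Start the chain at a state at least $x$, and let $\tau$ be the first time it is below $x$ or at $\dagger$. Summing over dyadic intervals above $x$ gives, for large $x$ and $y<x$,
$$\mathbb E\sum_{j<\tau}\frac{S(Z_j)}{Z_j}\le\frac{C\log x}{x},\qquad\mathbb P(Z_\tau\in[2,y])\le\frac{Cy}{x}.\tag{19}$$

The bound on visits also gives
$$\mathbb E\sum_{n_v>\varepsilon n}L_v=n\,\mathbb E_n\sum_{j:\,Z_j>\varepsilon n}\delta_{Z_j}=o(n).$$
By Markov's inequality, $\Lambda_n/n\to0$ in probability.

It remains to show $g(n)\to0$, which is trivial if $h=0$. Assume $h>0$. Call an integer sequence $z_i\to\infty$ *good* if $g(z_i)\to0$.

*Step 1: good sequences occur at every scale.* Given $x_i\to\infty$, start the chain at $n_i\ge x_i$ with $g(n_i)\to0$, and stop it below $x_i$. By (18) and (19), $\mathbb Eg(Z_\tau)\to0$. The negative part of $g$ vanishes at infinity, so (19) gives $\mathbb E|g(Z_\tau)|\to0$. In particular $\mathbb P(Z_\tau=\dagger)\to0$. By (19), there is a fixed $M$ with $\mathbb P(Z_\tau\in[x_i/M,x_i])\ge1/3$ for large $i$. Hence some good sequence lies in these intervals.

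*Step 2: good sequences spread.* If $z_i$ is good, the same argument with one step gives $\mathbb E_{z_i}|g(Z_1)|\to0$. Since $\pi_n(m)\ge ac_0/n$ on $[an,bn]$,
$$\frac1{z_i}\sum_{az_i\le m\le bz_i}|g(m)|\to0.\tag{20}$$
So for each $\theta\in[a,b]$ there is a good sequence asymptotic to $\theta z_i$. By iteration, the same holds for every $\theta\in\bigcup_j[a^j,b^j]$. This union contains an interval $(0,\theta_0]$.

*Step 3: every sequence is good.* Let $y_i\to\infty$. Step 1 with $x_i=My_i/\theta_0$ gives a good sequence with $y_i/z_i\in[\theta_0/M,\theta_0]$. Along a subsequence this ratio converges, so Step 2 gives a good sequence asymptotic to $y_i$. Since $g$ is bounded, (20) holds for $y_i$ along that subsequence. As $(y_i)$ was arbitrary, (20) holds along all integers.

Now separate from $\pi_n$ the component with weight $ac_0/n$ on each integer in $[an,bn]$. Its mass tends to $c_1=ac_0(b-a)>0$, and by (20) it contributes $o(1)$ to (18). The cemetery and any fixed finite set of states also contribute $o(1)$. Therefore $\limsup g\le(1-c_1)\limsup g$, and $g(n)\to0$. ∎

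## C Concentration and Normality

### C.1 The concentration inequality

Let $R=\rho(n)+B+\log n$. By (8), $|D_v|\le CR$. By (14) and $Q_n\le Bn$,
$$\sum_vD_v^2\le C_1Rn-8\sum_vr_vD_v.$$
For $|\lambda|\le c/R$, define the predictable weights $\lambda_v=\lambda-32\lambda^2r_v$. If $c$ is small, then $|\lambda_v|\le2|\lambda|$ and $|\lambda_vD_v|\le1/2$. Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$,
$$\mathbb E\exp\sum_v(\lambda_vD_v-\lambda_v^2D_v^2)\le1.$$
The weights are chosen so that the terms $\sum r_vD_v$ cancel:
$$\sum_v(\lambda_vD_v-\lambda_v^2D_v^2)\ge\sum_v\lambda_vD_v-4\lambda^2\Big(C_1Rn-8\sum_vr_vD_v\Big)=\lambda\sum_vD_v-4C_1\lambda^2Rn.$$
Thus $\mathbb Ee^{\lambda(X-H(n))}\le e^{C\lambda^2Rn}$.

By Lemma 2, $\mathbb Ee^{\lambda\sum\zeta_v}\le e^{C\lambda^2n}$ for $|\lambda|\le1/8$. The Cauchy–Schwarz inequality then gives $\mathbb Ee^{\lambda(I(T_n)-H(n))}\le e^{C\lambda^2Rn}$ for $|\lambda|\le c/R$, with a smaller $c$. Markov's inequality with $\lambda=\pm c's/(R(n+s))$ and $c'$ small proves (13). ∎

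### C.2 The central limit theorem

We use the martingale central limit theorem in the following form [16, Theorem 3.2 and Corollary 3.1]. Suppose a square-integrable martingale difference array satisfies the Lindeberg condition. Suppose also that either the sum of squares or the sum of conditional variances tends in probability to a constant $\sigma^2$. Then the row sums tend in distribution to $N(0,\sigma^2)$.

The martingale differences of $I(T_n)$ are
$$\widetilde D_v=D_v+\zeta_v=\iota_v+\sum_{u\text{ active child of }v}H(n_u)-H(n_v).$$
Put $\xi_v=\widetilde D_v^2$. This is a function of the size and split of $v$ alone, and its sum over $T_m$ has mean $V(m)$.

By (8), $|\widetilde D_v|\le hL_v+|\zeta_v|+o(\sqrt n)$, uniformly over the nodes of $T_n$. So for large $n$, the event $\xi_v>\varepsilon n$ forces $\max(hL_v,|\zeta_v|)\ge|\widetilde D_v|/3$. Lemma 2 and (15) now give the Lindeberg condition
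$$\mathbb E\sum_v\xi_v\mathbf 1\{\xi_v>\varepsilon n\}=o(n).\tag{21}$$

It remains to prove $\sum\xi_v/n\to\sigma^2$ in probability. For given $n$ and $\varepsilon$, define the toll
$$\hat t_v=\xi_v\mathbf 1\{\xi_v\le\varepsilon n\}+\mathbb E\big[\xi_v\mathbf 1\{\xi_v>\varepsilon n\}\mid n_v\big].$$
Its mean function is $F=V$. By (21), $\mathbb E|\sum\xi_v-\sum\hat t_v|=o(n)$. At a node of size $m\le n$, the second term of $\hat t_v$ is at most the left side of (21) with $m$ in place of $n$. Hence $\hat t_v\le\varepsilon n+o(n)$ uniformly.

Apply Lemma 3 to $\hat t$ with $\mu=\sigma^2$. Here $A$ can be chosen independently of $n$, and $\rho=o(n)$. By (15), $\mathbb EQ_n\le n^{3/2}+o(n)$. Therefore
$$\operatorname{Var}\sum_v\hat t_v\le2\sigma^4\,\mathbb EQ_n+8\,\mathbb E\sum_v\hat t_v^{\,2}+o(n^2)\le8\varepsilon\sigma^2n^2+o(n^2).$$
Letting $n\to\infty$ and then $\varepsilon\to0$ proves Theorem 4. ∎

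## D Rules That Attain the Bounds

Take non-decreasing integers $d_j\ge3$, and set $N_0=0$ and $N_j=N_{j-1}+2d_j$. In the following binary rule each node sheds one leaf, on the left unless stated otherwise. The remainder is active if its size is at least $2$.

- At size $N_j$, toss a coin $\beta_j\in\{0,1\}$ and shed a leaf of size $1+\beta_j$.
- At an even size strictly between $N_{j-1}+2$ and $N_j$, shed a leaf of size $2$, on a side chosen by a fair coin.
- At size $N_{j-1}+1$, shed a leaf of size $1$.
- At every other size, shed a leaf of size $2$.

Parity stores $\beta_j$ until the size reaches $N_{j-1}$. If the coins $\beta_j$ are fair, the block from $N_j$ to $N_{j-1}$ contributes information $(1+(d_j-2)\beta_j)\log2$. Its mean is $2d_jh$, where $h=\frac14\log2$. So for $N_J\le n<N_{J+1}$,
$$H(n)=hn+O(d_{J+1}),\qquad V(n)=\tfrac14(\log2)^2\sum_{j\le J}(d_j-2)^2.$$

**The exponents in Theorem 3.** Take $d_j=2+\lceil j^{\alpha/(1-\alpha)}\rceil$. Then $J\asymp n^{1-\alpha}$, $\rho(n)=O(n^\alpha)$ and $V(n)\asymp n^{1+\alpha}$. With probability $2^{-J}$ all the $\beta_j$ vanish, and then $I(T_n)=o(n)$.

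**Almost sure convergence.** Take $d_j=2+\lceil e^{2\sqrt j}/\sqrt j\rceil$. Then $N_J\sim2e^{2\sqrt J}$ and $\rho(n)=O(n/\log n)$. For large $n$, at most $\frac12\log n$ of the sizes $N_j$ lie in $[n/2,n]$. Their coins all vanish with probability at least $n^{-1/2}$. Independently, the remaining tree has information at most $3/2$ times its mean with probability at least $1/3$. Both events together give $I(T_n)\le(3/4+o(1))hn$. For independent trees this happens infinitely often almost surely.

**The error term in Theorem 4.** Take $d_j=j+2$, now with $\mathbb P(\beta_j=0)=1/(j+1)$. Then $J\sim\sqrt n$. The information in the coins $\beta_j$ has $L^2$ norm $O(\log^2n)$. Apart from that information and a deterministic $O(\sqrt n)$ term,
$$I(T_n)=(n/2-W)\log2,\qquad W=\sum_{j\le J}j(1-\beta_j).$$
Here $\mathbb EW\sim\sqrt n$ and $\operatorname{Var}W\sim n/2$. So $H(n)=\frac n2\log2+O(\sqrt n)$, and $V(n)/n$ has a positive limit. But $W\ge0$, so $(W-\mathbb EW)/\sqrt n$ is bounded below. It therefore has no non-degenerate normal limit.

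## E Random Composition Trees

In this model, $S(n)=\log\binom{n+k-1}{k-1}$. A node of size $m$ *stops*, meaning that it has a leaf child of size $m$, with probability $s_m=ke^{-S(m)}\sim k!\,m^{1-k}$. If it does not stop, then $L_v\le k$. Uniformly in $2\le m<n$,
$$w_{n,m}=k\binom{n-m+k-2}{k-2}\Big/\binom{n+k-1}{k-1}=\frac1n\,\omega(m/n)+O(n^{-2}),$$
where $\omega(z)=k(k-1)(1-z)^{k-2}$.

### E.1 The error term in the recursion

Let $\omega_i$ be the $i$-fold multiplicative convolution of $\omega$ on $(0,1)$, and let $\nu=\sum_{i\ge1}\omega_i$. We have $\int_0^1z^\theta\omega(z)\,dz=k!/(\psi(\theta)+k!)$. Hence, for $\theta>1$,
$$\int_0^1z^\theta\nu(z)\,dz=\frac{k!}{\psi(\theta)}=\sum_j\frac{\gamma_j}{\theta-\theta_j},\qquad\text{and so}\qquad\nu(z)=\sum_j\gamma_jz^{-1-\theta_j}.\tag{22}$$
Let $\alpha_0$ be the largest of $0$ and the numbers $\operatorname{Re}\theta_j$, $j\ge2$. The next lemma is an analogue of the transfer theorems in [7].

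**Lemma 4.** *Let $\alpha_0<\beta<1$. Suppose $f(n)=e(n)+\sum_{m=2}^{n-1}w_{n,m}f(m)$, with $e(n)=O(n^\beta)$ and $f(n)=O(n^{1+\beta})$. Then $f(n)=\mu n+O(n^\beta)$ for some $\mu$.*

*Proof.* Put $f(x)=f(\lfloor x\rfloor)$ for $x\ge2$, and $f(x)=0$ for $x<2$. Replacing the sum by an integral gives
$$f(x)=\tilde e(x)+\int_0^1\omega(z)f(xz)\,dz,$$
where $\tilde e(x)=O(x^\beta)$ and $\tilde e$ vanishes for $x<2$. Iterate this equation. The remainder tends to zero, because $\int_{2/x}^1\omega_i\le x^2(2/(k+1))^i$. By (22),
$$f(x)=\tilde e(x)+\sum_j\gamma_jx^{\theta_j}\int_2^x\tilde e(y)y^{-1-\theta_j}\,dy.$$
The term $j=1$ is $\mu x+O(x^\beta)$, and all the other terms are $O(x^\beta)$. ∎

Taking $f=H$ gives $\rho(n)=O(n^\alpha)$ for every $\alpha\in(\alpha_0,1)$.

We also need a bound on the number of large nodes. The child sizes $M_i$ of a node of size $m$ satisfy
$$\mathbb E\sum_iM_i(M_i-1)=\frac2{k+1}\,m(m-1).$$
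Stopping maximizes the sum on the left, so conditioning on not stopping can only lower its mean. With or without such conditioning, a tree of root size at most $n$ therefore satisfies
$$\mathbb E\sum_{v\text{ at depth }j}n_v(n_v-1)\le(2/3)^jn^2.\tag{23}$$
In particular its height has second moment $O(\log^2n)$. Each level holds at most $n/B$ nodes of size above $B$. So the number $\mathcal N_B$ of active nodes of size above $B$ satisfies
$$\mathbb E\,\mathcal N_B^2\le C(n/B)^2\log^2n.\tag{24}$$

### E.2 Proof of Theorem 5(a)

Let $n$ be large and $B=n^{4/5}$. Let $T^*_m$ be generated by the composition rule with every node of size above $B$ conditioned not to stop. Mark each such node $v$ independently with probability $s_{n_v}$, and replace the split at each topmost marked node by a uniformly chosen stopping split. The resulting tree has the law of $T_m$.

Let $Y_v$ be the sum of $S(n_u)$ over the active nodes of the subtree of $T^*_m$ rooted at $v$. Then
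$$I(T_m)=Y_{\rm root}-\sum_{v\text{ topmost marked}}\big(Y_v-S(n_v)\big).\tag{25}$$

*Concentration of $Y_v$.* Let $m\le n$. The information content of $T^*_m$ under its own rule is
$$Y_{\rm root}+\sum_{n_v>B}\log(1-s_{n_v})=Y_{\rm root}+O(m/B).$$
So (5) gives $\mathbb E[Y_v\mid n_v]\le Cn_v$. Since $ms_m\le C$, (24) and (25) give
$$0\le\mathbb EY_{\rm root}-H(m)\le C\,\mathbb E\,\mathcal N_B\le Cn^{1/5}\log n.$$
Thus the entropy of $T^*_m$ is $hm+O(n^\alpha+n^{1/5}\log n)$, uniformly in $m\le n$. Also $L_v\le B$ in $T^*_m$.

Apply (13) to the conditioned rule with $s=n/\log n$, and take a union bound over the fewer than $n$ active nodes. Outside an event of probability $O(e^{-n^c})$,
$$|Y_v-hn_v|\le2n/\log n\qquad\text{for all active }v\in T^*_n.\tag{26}$$
Since $I(T_n)\le Y_{\rm root}$, this proves the bound on upward deviations.

*Reduction to one mark.* Let $J$ be the number of marks, and $J_x$ the number of marks on nodes of size above $xn$. By (24), and because $k\ge2$,
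$$\mathbb EJ(J-1)\le CB^{2-2k}\,\mathbb E\,\mathcal N_B^2\le Cn^{2-8k/5}\log^2n=o(n^{1-k}).$$
Assume (26). With no mark, $I(T_n)=hn+o(n)$. With a single mark at $v$, $I(T_n)=h(n-n_v)+o(n)$. So for small $\varepsilon>0$, outside an event of probability $o(n^{1-k})$,
$$\{J_{x+\varepsilon}\ge1\}\subseteq\{I(T_n)<(1-x)hn\}\subseteq\{J_{x-\varepsilon}\ge1\}.$$
Moreover $\mathbb P(J_x\ge1)=\mathbb EJ_x+o(n^{1-k})$.

*The constant.* We have $\mathbb EJ_x=\mathbb E\sum_{n_v>xn}s_{n_v}$, with the sum taken over $T^*_n$. At a fixed depth $j\ge1$, the sizes divided by $n$ converge in law to products of flat Dirichlet coordinates, with intensity $\omega_j(z)\,dz$. The conditioning does not affect this limit, since $s_m\to0$. By (23) and dominated convergence we may sum over $j$. Including the root,
$$n^{k-1}\mathbb EJ_x\to k!\left(1+\int_x^1z^{1-k}\nu(z)\,dz\right).$$
This limit is positive and continuous in $x$, so we may let $\varepsilon\to0$. Finally, the partial fraction identity in (22), evaluated at $\theta=1-k$, gives $\sum_j\gamma_j/(\theta_j+k-1)=1$. Computing the integral now yields (17). ∎

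### E.3 Proof of Theorem 5(b)

For $3\le k\le26$, choose $\alpha\in(\alpha_0,1/2)$. Since $m^2s_m\le C$, we have $\mathbb EQ_n=O(n)$. So (12) gives $V(n)=O(n^{1+\alpha})$.

The variance satisfies $V(n)=U(n)+\sum_mw_{n,m}V(m)$, where $U(n)=\mathbb E\widetilde D_{\rm root}^2$. By (8), $U(n)=O(n^{2\alpha})$. Lemma 4 with $\beta=2\alpha$ gives $V(n)=\sigma^2n+o(n)$.

For large $n$, the left side of (15) is at most $C\,\mathbb E\,\mathcal N_{\varepsilon\sqrt n}$, which is $o(n)$ by (24). So Theorem 4 applies.

To see that $\sigma^2>0$, note that $V(m)>0$ for $m\ge3$, because $I(T_m)$ takes the value $S(m)$ and also larger values. Since $\delta_n+\pi_n(2)=O(n^{-2})$,
$$\frac{V(n)}n\ge\sum_{m=3}^{n-1}\pi_n(m)\frac{V(m)}m\ge(1-Cn^{-2})\min_{3\le m<n}\frac{V(m)}m.$$
The product of the factors $1-Cn^{-2}$ over large $n$ is positive. ∎

## F Binary Composition Trees

We prove Theorem 5(c). For $k=2$, we have $s_m=2/(m+1)$, and the recursion of Lemma 4 has the exact solution [1, Appendix E]
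$$f(n)=e(n)+2(n+2)\sum_{m=2}^{n-1}\frac{e(m)}{(m+2)(m+3)}.\tag{27}$$
Equivalently, the right side is $\mathbb E\sum_ve(n_v)$. Taking $e=S$ gives $H(n)=hn+O(\log n)$.

Let $\chi_v$ be the indicator that $v$ stops. Then
$$\widetilde D_v=-hn_v(\chi_v-s_{n_v})+O(\log n_v),$$
and both terms are martingale differences. So $U(m)=2h^2m+O(\sqrt m\log m)$, and (27) gives $V(n)\sim4h^2n\log n$.

By (27), the $O(\log n_v)$ terms sum to a variable of variance $O(n)$. Also
$$\mathbb E\sum_{n_v>\sqrt n}n_v|\chi_v-s_{n_v}|\le4\,\mathbb E\,\mathcal N_{\sqrt n}=O(\sqrt n),$$
again by (27). Both contributions are negligible on the scale $\sqrt{n\log n}$.

What remains is the martingale $-h\sum_{n_v\le\sqrt n}n_v(\chi_v-s_{n_v})$. Its increments are $O(\sqrt n)$, so the Lindeberg condition holds on this scale. Its conditional variances sum to $2h^2W+O(n)$, where $W=\sum_{n_v\le\sqrt n}n_v$.

By (27), the toll defining $W$ has mean function $F(m)=2m\log\min(m,\sqrt n)+O(m)$. In particular $\mathbb EW=n\log n+O(n)$. At a node of size $m$, the difference (6) for this toll is $O(m)$ if the node does not stop, and $O(m\log m)$ if it does. Its second moment is therefore $O(m^2)$, and (27) gives $\operatorname{Var}W=O(n^2)$.

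Hence $W/(n\log n)\to1$ in probability, and the martingale central limit theorem completes the proof. ∎
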